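# On Reliable and Refutable Nonconstructive Identification of Constant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kucevalovs [9] proved that some class of functions, in a suitable numbering, cannot be identified without help, but can be finitely identified with help, both refutably and in spite of growing errors in the help. We give an elementary proof which uses the constant functions, a counting argument and one machine that looks up a table. This machine tolerates the errors and refutes at the same time, which settles the combined case left open in [9]. As in the original proof, the numbering is not computable. Two separate variants give a class of non-recursive functions and a computable numbering of partial functions.

**Keywords and phrases** inductive inference, identification, reliability, refutability, advice, numberings

## 1 Introduction

In Gold's model of identification in the limit [4], a machine reads the values of a function and guesses an index for it. The model asks nothing of the machine when the function lies outside the class to be learned. Reliable identification (Blum and Blum [1], Minicozzi [11]) forbids misleading convergence on such inputs. Refutable identification (Mukouchi and Arikawa [12]) demands that they be rejected explicitly.

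In nonconstructive identification [8], the machine also receives help, much like the advice of Karp and Lipton [7]. Learning with such help has been studied further in [3, 6, 10]. Kucevalovs [9] considered help that may be incorrect. His main theorem gives a class that is not identifiable without help, is refutably identifiable with help, and is also identifiable with help distorted by errors that tend to infinity.

The only earlier proof known to us is the original one. It defines two non-recursive functions from Kolmogorov complexity, samples one of them along prime powers, and builds a self-referential numbering. It then uses two machines with different kinds of help. The refuting machine needs an infinite and error-free help word, so it was left open whether refutation and tolerance of errors can be combined.

In the current paper, we observe that the constant functions suffice. Non-members of this class are easy to refute, a numbering that defeats every unaided machine exists by counting, and the help is a finite table of indices. One machine then gives all the positive parts of the theorem, as well as the combined case.

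The ingredients are familiar. Counting machines is a classical argument, and the use of a table as advice is standard in the setting of [7]. The dependence of learning power on the numbering was studied by Freivalds, Kinber and Wiehagen [2] and by Jain and Stephan [5]. From [9] we keep the idea of placing the help in the middle of an interval of equally useful values. No result of these papers is used in the proofs.

## 2 Preliminaries

We follow the terminology of [9], specialized to functions. Let $N=\{0,1,2,\ldots\}$. A *class* is a set of total functions $N\to N$. Positions in a tuple are counted from 0.

A *numbering* for a class $U$ is a sequence $W=w_0,w_1,\ldots$ of possibly partial functions that includes every member of $U$. If $w_i=f$, then $i$ is an *index* of $f$. The numbering is *computable* if $(i,x)\mapsto w_i(x)$ is partial recursive. The preliminaries of [9] speak of partial recursive numberings, but the numbering in its proof is expressly non-recursive. We therefore do not require computability. Proposition 6 shows that it can be achieved.

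An *inductive inference machine* (IIM) is a Turing machine that reads $f(0),f(1),\ldots$ and writes a sequence of guesses. An infinite sequence of guesses is

- a *BC-sequence* for $f$ in $W$ if all but finitely many of its terms are indices of $f$;
- an *EX-sequence* if it is an eventually constant BC-sequence;
- a *FIN-sequence* if it is a constant BC-sequence.

Let $X\in\{FIN,EX,BC\}$. An IIM *$X$-identifies* $U$ in $W$ if on every $f\in U$ it writes an $X$-sequence for $f$. It *refutes* $f$ if on $f$ it writes a finite sequence ending in the special symbol #. Identification of $U$ is *refutable* if the machine also refutes every total $f\notin U$.

## 3 Nonconstructive identification

A machine with help receives a number $m$ in addition to $f$, and we denote its output by $M(f,m)$. For a class $U$ with numbering $W$, put
$$U_n=U\cap\{w_0,\ldots,w_n\}.$$

▶ **Definition 1** ([9]). An IIM $M$ *F-nonconstructively $X$-identifies* $U$ in $W$, with amount of nonconstructivity $p$, if for every $n$ there is an $m\le p(n)$ such that $M(f,m)$ is an $X$-sequence for $f$ whenever $f\in U_n$.

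Thus one help value has to serve all of $U_n$. When no amount is named, any $p$ is allowed. Identification without help is called *constructive*.

## 4 Application of reliability and refutability

Four situations are distinguished in [9].

1. NK-$X$: identification as in Definition 1.
2. NK-R-$X$: the machine, given its help, must also treat non-members reliably or refute them. We use the stronger requirement, refutation.
3. R-NK-$X$: the machine must cope with incorrect help, as in Definition 2 below.
4. R-NK-R-$X$: both requirements are imposed at once.

▶ **Definition 2** ([9]). Let $E:N\to N$ tend to infinity. An IIM $M$ *$E$-reliably F-nonconstructively $X$-identifies* $U$ in $W$ if for every $n$ there are help values $m_0,m_1,\ldots$ such that, for all $f\in U_n$:

1. $M(f,m_j)$ is an $X$-sequence for $f$, for every $j$;
2. $\lim_{j\to\infty}M(f,m_j\pm E(j))$ is an $X$-sequence for $f$.

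We say *reliably* if this holds for some such $E$.

The fourth situation is described only informally in [9]. We take it to mean that one machine satisfies Definition 2 and refutes every non-member under all the help values $m_j$ and $m_j\pm E(j)$.

## 5 Results

The following is Theorem 3 of [9]. We prove property 1 for all three criteria, and property 4 for every $E$.

▶ **Theorem 3.** *There are a class $U$ and a numbering $W$ such that, in $W$, the class $U$ is*

1. *not constructively identifiable under BC, EX or FIN;*
2. *F-nonconstructively FIN-identifiable;*
3. *F-nonconstructively refutably FIN-identifiable;*
4. *$E$-reliably F-nonconstructively FIN-identifiable, for every $E:N\to N$ tending to infinity.*

**Proof.** Let $c_k$ be the constant function with value $k$, and let $U=\{c_k\mid k\in N\}$.

Suppose that an IIM BC-identifies $U$ in a bijective numbering $N\to U$. Its guesses on each $c_k$ converge to the unique index of $c_k$, so the IIM determines the numbering. There are countably many IIMs and uncountably many bijections $N\to U$. Hence in some bijective numbering $W$ no IIM BC-identifies $U$. Since EX- and FIN-sequences are BC-sequences, this proves property 1.

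Fix an effective list $T_0,T_1,\ldots$ of all finite tuples over $N$. Given $f$ and help $m$, the machine $M$ computes the table $T=T_{\lfloor\sqrt m\rfloor}$ and does the following in rounds $x=0,1,2,\ldots$:

- If $f(x)\ne f(0)$, output # and stop.
- Otherwise, output the entry of $T$ at position $f(0)$, or 0 if there is no such entry.

Whatever the help, $M$ refutes exactly the functions outside $U$.

Let $a_k$ be an index of $c_k$ in $W$, and fix $n$. Call $r$ *good* if $T_r$ has $a_k$ at position $k$ whenever $c_k\in U_n$. This prescribes only finitely many entries, so infinitely many $r$ are good. For every integer $e$ with $|e|\le r$ we have $r^2\le r^2+r+e<(r+1)^2$. Thus, for good $r$,
$$M(c_k,\;r^2+r+e)=\langle a_k,a_k,\ldots\rangle\qquad\text{whenever } c_k\in U_n \text{ and } |e|\le r. \tag{1}$$

Taking $m=p(n)=r^2+r$ for one good $r$ proves properties 2 and 3. For property 4, choose a good $r_j\ge E(j)$ for each $j$ and put $m_j=r_j^2+r_j$. By (1), on each $c_k\in U_n$ all the help values $m_j$ and $m_j\pm E(j)$ produce one and the same FIN-sequence for $c_k$. Both conditions of Definition 2 follow. ■

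In [9], property 3 is obtained from a single infinite help word that serves the whole class. That version holds here too: use the word $\langle a_0,a_1,\ldots\rangle$ as the table $T$.

▶ **Corollary 4.** *The situation R-NK-R-FIN, as specified in Section 4, is realized by a class that is not constructively BC-identifiable in the given numbering.*

**Proof.** The machine $M$ above satisfies Definition 2 and refutes every non-member under every help value. ■

The next two statements are not needed for Theorem 3. They show that the argument does not depend on the members of $U$ being recursive, nor on $W$ being non-computable. The first matches the introduction of [9], which announces a class of non-recursive functions. It uses the halting-time function, a folklore example of a non-recursive function from which every deviation can be detected.

▶ **Proposition 5.** *Theorem 3 and Corollary 4 hold with a class all of whose members are non-recursive.*

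**Proof.** Let $t(y)=s+1$ if the $y$-th Turing machine halts on empty input in exactly $s$ steps, and let $t(y)=0$ if it never halts. Then $t$ is not recursive, since it decides the halting problem. The set $D=\{(y,z)\mid t(y)\ne z\}$ is recursively enumerable: for $z>0$ membership is decidable, and for $z=0$ it means that machine $y$ halts.

In the proof of Theorem 3, replace $c_k$ by the non-recursive function with values $k,t(0),t(1),\ldots$. Now $f\notin U$ if and only if $(y,f(y+1))\in D$ for some $y$. Replace the test $f(x)\ne f(0)$ by the test whether such a pair with $y<x$ appears within $x$ steps of a fixed enumeration of $D$. Again $M$ refutes exactly the non-members, and the rest of the proof is unchanged. ■

▶ **Proposition 6.** *Theorem 3 and Corollary 4 hold with the class of constant functions and a computable numbering of partial functions.*

**Proof.** The analysis of $M$ used only that each $c_k$ has an index. So it suffices to find a computable numbering for $U$ with property 1.

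Let $M_0,M_1,\ldots$ be an effective list of all IIMs, and let $G_k$ be the set of guesses that $M_k$ makes on $c_k$. Fix a computable bijection $(k,i)\mapsto[k,i]$ from $N^2$ to $N$. Define

- $w_{[k,0]}(x)=k$ if $G_k$ has at least $x$ elements;
- $w_{[k,i]}(x)=k$, for $i>0$, if $M_k$ does not guess $[k,i]$ in its first $x$ steps on $c_k$.

All other values are undefined. Both conditions are recursively enumerable, so $W$ is computable. The indices of $c_k$ are exactly the numbers $[k,i]\notin G_k$ with $i>0$, together with $[k,0]$ when $G_k$ is infinite.

If $G_k$ is finite, then $c_k$ has an index, but none lies in $G_k$. If $G_k$ is infinite, then $c_k$ has the index $[k,0]$, and every element of $G_k\setminus\{[k,0]\}$ is a wrong guess. In both cases $c_k$ occurs in $W$ and $M_k$ fails to write a BC-sequence for it. ■

## 6 Conclusions and future work

The theorem of [9] needs neither Kolmogorov complexity nor self-reference. All four situations are realized by one class and one machine with finite help. The machine is the same for every error function $E$, and only the help values depend on $E$.

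Theorem 3 places no bound on the amount of nonconstructivity, and we have not tried to make it small. Our machine tolerates incorrect help but does not detect it. Refutation of the help itself, and the K- and S-models of [8], are not treated here.
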